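\documentclass[conference,onecolumn,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\bfX}{\boldsymbol{X}}
\newcommand{\bfI}{\boldsymbol{I}}
\newcommand{\alphabet}{\mathcal{A}}
\newcommand{\capacity}{\mathcal{C}^{*}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\typ}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\Tmin}{T_{\min}}
\allowdisplaybreaks

\begin{document}
\title{Identification and Sequence Reconstruction\\ from Any $t$ Coloring Channels}
\author{Claude}
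\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coloring channel, a noiseless model of protein labeling, keeps the entries of a $q$-ary sequence that lie in a set of $c\geq 2$ symbols. The capacity of several such channels is known when the code is designed for them. We study inputs that are not. For a database drawn from a memoryless source, we give a single-letter formula for the identification rate whose error is at most Euler's constant, in nats, and we show that this constant is sharp. For the uniform source, we determine the exact worst-case identification rate of $t$ distinct channels for all $q$, $c$ and $t$. The proof rests on a Kruskal--Katona theorem for the entropy of the output. We then consider codes that are decodable without error from \emph{any} $t$ distinct channels, known only to the decoder. Let $\Tmin(k,c)$ be the number of channels that guarantees uncoded reconstruction over $k$ symbols. If $\Tmin(k,c)\leq t\leq\binom{k}{c}$ for some $c\leq k\leq q$, the optimal rate is exactly $\frac{k}{q}\ln k$, and we find the optimal redundancy up to an additive constant. For all other $t$, the optimal rate exceeds the worst-case identification rate by a positive amount, which is smaller than $1/(2q)$ and is $o(1/q)$ when $c$ is fixed and $t$ grows.
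\end{abstract}

\section{Introduction}\label{sec:intro}
In Levenshtein's reconstruction problem \cite{levenshtein}, a codeword passes through several channels and has to be recovered from whichever outputs an adversary provides. More channels allow a larger code, and the basic question is how the two are traded against each other (see, for instance, \cite{cai}).

Bariffi, Wachter-Zeh and Yaakobi \cite{bwy} brought this point of view to the identification of single proteins, where a few types of amino acids are labeled and read in a nanopore \cite{ohayon}. In their model, a \emph{coloring} is a set of $c$ out of $q$ symbols, its channel deletes all other symbols, and a \emph{coloring profile} consists of $t$ distinct colorings. They showed that a profile recovers every input exactly when it covers every pair of symbols, and that an arbitrary profile is guaranteed to do so once $t$ reaches
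\begin{equation}\label{eq:Tmin}
\Tmin(q,c)=\binom{q-1}{c}+\binom{q-2}{c-1}+1 .
\end{equation}
Yu and Schwartz \cite{ys} observed that the capacity of a profile depends only on its graph of covered pairs. Bariffi \emph{et al.} \cite{bcwy} and Yu, Ge and Schwartz \cite{ygs} expressed it through the independence polynomial of this graph and studied which profiles maximize it.

This capacity is attained by a code built for one known profile, which leaves two questions open. First, proteins are not designed for the labels. The relevant quantity for them is the size of a \emph{random} database whose entries can be told apart. Second, \eqref{eq:Tmin} is only the uncoded end of Levenshtein's trade-off. For $20$ amino acids and three labels it asks for $1123$ of the $1140$ colorings, and it does not say what fewer channels can guarantee.

In this paper, we address both questions. We first determine the identification rate of every profile and every memoryless source up to Euler's constant (Theorem~\ref{thm:gamma}). Our main result, Theorem~\ref{thm:kk}, concerns the uniform source. It states that among all graphs with a given number of edges, the entropy rate of the output is smallest exactly for a clique with one additional vertex. This gives the worst-case identification rate for all $q$, $c$ and $t$ as an explicit series. It also gives the coded form of \eqref{eq:Tmin}: for every $c\leq k\leq q$, the number of arbitrary distinct channels that is necessary and sufficient for rate $\frac{k}{q}\ln k$ is $\Tmin(k,c)$ (Theorem~\ref{thm:exact}). For instance, with $q=20$ and $c=3$, the optimal rate is $\frac12\ln 10$ for every $t$ from $113$ to $120$. Between such ranges we do not find the optimal rate exactly, but we enclose it in an interval of length less than $1/(2q)$, and of length $o(1/q)$ for fixed $c$ and growing $t$ (Theorem~\ref{thm:codes}).

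The entropy rate that we study is the \emph{interchange entropy} of Savari \cite{savari}, who introduced it for source coding and evaluated it for special graphs, including complete multipartite ones. For paths, it was studied by Vershik, Nechaev and Bikbov \cite{vnb} through the symbols that can be moved to the end of a sequence. The proof of Theorem~\ref{thm:gamma} also starts from the last symbol. If every symbol occurs once, the outputs are the acyclic orientations of the graph. Their \emph{number} is estimated by degree products \cite{ks}, and Linial \cite{linial} showed that it is minimized by the graphs of Theorem~\ref{thm:kk}. Our first two theorems are entropy counterparts of these counting results. Finally, our codes are zero-error codes for a compound channel. The general theory of such codes \cite{gkv} treats memoryless channels and does not cover deletions.

\section{Problem Statements}\label{sec:problems}
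Let $\alphabet_q=\{0,\ldots,q-1\}$, and let $2\leq c\leq q$ and $1\leq t\leq\binom qc$. For $I\subseteq\alphabet_q$, we write $\bfy_I(\bfx)$ for the subsequence of $\bfx\in\alphabet_q^n$ formed by the entries in $I$. A \emph{$c$-coloring profile of size $t$} is a tuple $\bfI=(I_1,\ldots,I_t)$ of distinct $c$-subsets, and its output is $\bfy_{\bfI}(\bfx)=(\bfy_{I_1}(\bfx),\ldots,\bfy_{I_t}(\bfx))$. Rates and entropies are in nats. Dividing by $\ln q$ gives the normalization of \cite{bwy}.

The \emph{pairs graph} of $\bfI$ has vertex set $\alphabet_q$, and two symbols are adjacent if some coloring contains both. The \emph{composition} of $\bfx$ lists how often each symbol occurs. For a graph $G$ on the alphabet, the \emph{class} $[\bfx]_G$ consists of the sequences $\bfx'$ that have the composition of $\bfx$ and satisfy $\bfy_{\{u,v\}}(\bfx')=\bfy_{\{u,v\}}(\bfx)$ for every edge $\{u,v\}$. We drop the index when $G$ is clear. We use the projection lemma of Cori and Perrin in the following form.

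\begin{lemma}[{\cite[Prop.~1.1]{cp}}]\label{lem:proj}
The class $[\bfx]_G$ consists of the sequences obtained from $\bfx$ by repeatedly swapping consecutive symbols that are not adjacent in $G$. If $G$ is the pairs graph of $\bfI$, then two sequences of equal composition have the same output under $\bfI$ if and only if they lie in the same class.
\end{lemma}

Let $p$ be a distribution on $\alphabet_q$ with positive entries, and let $\bfX^n$ have independent entries with law $p$. A \emph{random database of rate $R$} consists of $\lceil\exp(nR)\rceil$ independent copies of $\bfX^n$. An entry is \emph{identified} by $\bfI$ if no other entry has the same output. The \emph{identification rate} of $\bfI$ is the supremum of the $R$ for which a given entry is identified with probability tending to $1$.

\begin{problem}\label{prob:rate}
Given $\bfI$ and $p$, find the identification rate.
\end{problem}

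\begin{problem}\label{prob:worst}
For uniform $p$, find the smallest identification rate of a $c$-coloring profile of size $t$, and the profiles that attain it.
\end{problem}

We treat these problems in Sections~\ref{sec:rates} and~\ref{sec:min}. For the third, call a subset of $\alphabet_q^n$ a \emph{$t$-reconstruction code} if $\bfy_{\bfI}$ is injective on it for \emph{every} $c$-coloring profile $\bfI$ of size $t$. Thus the decoder learns which colorings were used, and the encoder does not.

\begin{example}
Let $q=3$ and $c=2$. Any two of $(0,1,2)$, $(1,2,0)$ and $(2,0,1)$ agree under only one coloring, so they form a $2$-reconstruction code. We cannot add $(0,2,1)$, because the profile $(\{0,1\},\{0,2\})$ confuses it with $(0,1,2)$.
\end{example}

\begin{problem}\label{prob:codes}
Find the largest size $M_n(q,c,t)$ of a $t$-reconstruction code, and the reconstruction capacity
\[
\capacity(q,c,t):=\limsup_{n\to\infty}\frac1n\ln M_n(q,c,t).
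\]
\end{problem}

The result \eqref{eq:Tmin} says that $M_n(q,c,t)=q^n$ for all $n$ if and only if $t\geq\Tmin(q,c)$. We return to Problem~\ref{prob:codes} in Section~\ref{sec:codes}.

\section{Identification Rates}\label{sec:rates}
The class of a concatenation is determined by the classes of its parts. Hence $\HH([\bfX^n]_G)$ is subadditive in $n$, and the limit
\[
h(G,p):=\lim_{n\to\infty}\frac1n\HH([\bfX^n]_G)
\]
exists. This is the interchange entropy of \cite{savari}. Sequences in one class are equally likely, so
\begin{equation}\label{eq:loss}
\HH([\bfX^n])=n\HH(p)-\EE\ln\big|[\bfX^n]\big| .
\end{equation}
We need an equipartition property with an exponentially small exceptional set. Let $P$ denote the law of $\bfX^n$.

\begin{lemma}\label{lem:typical}
Let $h=h(G,p)$ and $\delta>0$. There are sets $\typ_n\subseteq\alphabet_q^n$ such that $1-P(\typ_n)$ decays exponentially in $n$ and, for all $\bfx\in\typ_n$,
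\[
P([\bfx])\geq\exp(-n(h+\delta))\quad\text{and}\quad P([\bfx]\cap\typ_n)\leq\exp(-n(h-\delta)).
\]
\end{lemma}
\begin{proof}
Choose $\ell$ such that $|\HH([\bfX^\ell])/\ell-h|\leq\delta/4$ and $q\ln(\ell+1)/\ell\leq\delta/4$. Cut $\bfx$ into blocks of length $\ell$ and one shorter block, and let $\pi(\bfx)$ be the product of the probabilities of their classes. Let $\typ_n$ consist of the $\bfx$ with $|\ln\pi(\bfx)+nh|\leq\delta n/2$. Its complement is exponentially unlikely by Hoeffding's inequality, and the first bound follows from $P([\bfx])\geq\pi(\bfx)$.

The class of $\bfx$ and the compositions of its full blocks determine the classes of all blocks, since the compositions tell us where to cut each output. Therefore $[\bfx]\cap\typ_n$ is a union of at most $(\ell+1)^{qn/\ell}$ sets, each of probability at most $\exp(-n(h-\delta/2))$.
\end{proof}

\begin{proposition}\label{prop:threshold}
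Let $G$ be the pairs graph of $\bfI$. The probability that a given entry of a random database of rate $R$ is identified tends to $1$ if $R<h(G,p)$, and to $0$ if $R>h(G,p)$.
\end{proposition}
\begin{proof}
Let $P_n$ be the probability of the output produced by $\bfX^n$. By Lemma~\ref{lem:typical}, $P_n\geq\exp(-n(h+\delta))$ on $\typ_n$. At most $\exp(n(h-2\delta))$ outputs have probability above $\exp(-n(h-2\delta))$, and each comes from at most $(n+1)^q$ classes. The sequences in $\typ_n$ that produce these outputs thus have total probability at most $(n+1)^q\exp(-\delta n)$. Hence $-\frac1n\ln P_n\to h$ in probability. The claim follows because the entry is identified with probability $\EE(1-P_n)^{\lceil\exp(nR)\rceil-1}$.
\end{proof}

Let $N[v]$ consist of $v$ and its neighbors in $G$, and let $\gamma=0.5772\ldots$ be Euler's constant.

\begin{theorem}\label{thm:gamma}
Let $D(G,p):=\sum_v p(v)\ln\frac{p(N[v])}{p(v)}$. For every $G$ and $p$,
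\[
D(G,p)\leq h(G,p)\leq D(G,p)+\gamma .
\]
The lower bound is attained by complete graphs, and the supremum of $h(G,p)-D(G,p)$ over all $q$, $G$ and $p$ is $\gamma$.
\end{theorem}
\begin{proof}
Let $W_v(\bfx)$ be one plus the length of the longest suffix of $\bfx$ that avoids $N[v]$. Deleting the last $v$ from a sequence in $[\bfx v]$ gives a sequence $\bfx'\in[\bfx]$. Conversely, inserting a new last $v$ into $\bfx'\in[\bfx]$ gives a sequence in $[\bfx v]$ exactly when no neighbor of $v$ follows it. Hence
\[
\big|[\bfx v]\big|=\sum_{\bfx'\in[\bfx]}W_v(\bfx').
\]
Since $\bfX^n$ is uniform on its class, \eqref{eq:loss} yields
\begin{equation}\label{eq:increment}
\HH([\bfX^{n+1}])-\HH([\bfX^n])=\HH(p)-\sum_v p(v)\,\EE\ln\EE\big[W_v(\bfX^n)\,\big|\,[\bfX^n]\big].
\end{equation}
Put $\theta=p(N[v])$. Then $W_v(\bfX^n)$ is distributed as $\min\{W,n+1\}$, where $W$ is geometric on $\{1,2,\ldots\}$ with mean $1/\theta$. Two applications of Jensen's inequality give
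\[
\EE\ln\min\{W,n+1\}\leq\EE\ln\EE\big[W_v(\bfX^n)\,\big|\,[\bfX^n]\big]\leq\ln(1/\theta).
\]
The left side tends to $\EE\ln W$. A sum $\Sigma$ of $W$ independent standard exponential variables is exponential with mean $1/\theta$, and $\EE[\Sigma\,|\,W]=W$. Thus $\EE\ln W\geq\EE\ln\Sigma=\ln(1/\theta)-\gamma$. Averaging \eqref{eq:increment} over $n$ proves both bounds. For a complete graph, $h=D=\HH(p)$.

Now let $G$ be a star whose center has probability $\theta$ and whose leaves are equally likely. The distance from the end of $\bfx$ to the last center is determined by the class, and it bounds $W_v$ for each leaf $v$. So \eqref{eq:increment} gives $h\geq\HH(p)-(1-\theta)\EE\ln W$, with $W$ geometric of mean $1/\theta$. As the number of leaves grows, $D-\HH(p)\to(1-\theta)\ln\theta$. The supremum of $h-D$ is therefore at least $-(1-\theta)\EE\ln(\theta W)$. Finally, $\theta W$ is stochastically at most $\theta+\xi$ for a standard exponential $\xi$, and $\EE\ln(\theta+\xi)\to-\gamma$ as $\theta\to0$.
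\end{proof}

For uniform $p$, the quantity $D(G,p)$ is the average of $\ln(1+\deg v)$. The average degree of a pairs graph is at most $tc(c-1)/q$, so Jensen's inequality gives the following.

\begin{corollary}
For uniform $p$, every $c$-coloring profile of size $t$ has identification rate at most $\ln(1+tc(c-1)/q)+\gamma$. If any two of its colorings share at most one symbol and all symbols are used equally often, then its rate is at least $\ln(1+tc(c-1)/q)$.
\end{corollary}

\section{Channels Achieving Minimum Rate}\label{sec:min}
From now on, $p$ is uniform. For a graph $G$ with $\nu$ vertices, we take its vertex set as the alphabet and put $\Ent(G):=\nu\,h(G,p)$.

Every integer $e\geq1$ has a unique representation $e=\binom m2+r$ with $1\leq r\leq m$. Let $\Gamma(m,r)$ be the graph with $e$ edges obtained from the complete graph $K_m$ by adding a vertex with $r$ neighbors. In particular, $\Gamma(m,m)=K_{m+1}$. Define
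\begin{equation}\label{eq:F}
F(e):=(m+1)\ln(m+1)-r\sum_{i\geq2}\left[\Big(\frac{m+1-r}{m+1}\Big)^{i}-\Big(\frac{m-r}{m}\Big)^{i}-\Big(\frac1{r+1}\Big)^{i}\right]\ln i .
\end{equation}
The series vanishes for $r=m$, so $F\big(\binom k2\big)=k\ln k$.

\begin{theorem}\label{thm:kk}
Every graph $G$ with $e=\binom m2+r$ edges, where $1\leq r\leq m$, satisfies $\Ent(G)\geq F(e)$. Equality holds if and only if $G$ is $\Gamma(m,r)$ up to isolated vertices.
\end{theorem}

The error term in Theorem~\ref{thm:gamma} is too large to decide this question. We instead delete one vertex at a time and compare with graphs whose entropy can be computed. Let
\[
g(\mu):=\sum_{i\geq1}\Big(\frac{\mu}{1+\mu}\Big)^i\ln i,\qquad
\Lambda(s,r):=r\Big[g\Big(\frac{s+1}r\Big)-g\Big(\frac sr\Big)-g\Big(\frac1r\Big)\Big],
\]
and
\[
\alpha(x):=\ln\Big(1+\frac1x\Big),\qquad \psi(x):=(x+1)\ln(x+1)-x\ln x=\ln(x+1)+x\alpha(x).
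\]
Note that $\psi'=\alpha$, and that $\alpha$ is decreasing and strictly convex. For $1\leq d\leq k$, put $\varphi(d,k):=\psi(k)-\Lambda(k-d,d)$. Then
\begin{equation}\label{eq:Fphi}
F(e)=(m+1)\ln(m+1)-\Lambda(m-r,r)=m\ln m+\varphi(r,m).
\end{equation}

\begin{lemma}\label{lem:E}
Let $G$ be a graph with $\nu$ vertices.
\begin{enumerate}
\item $\Ent$ is additive over connected components, and isolated vertices contribute $0$.
\item If the edges of the complement of $G$ form vertex-disjoint stars with $s_1,s_2,\ldots\leq\nu-2$ edges, then
\[
\Ent(G)=\nu\ln\nu-\sum_l\Lambda(s_l,\nu-1-s_l).
\]
In particular, $\Ent(\Gamma(k,d))=k\ln k+\varphi(d,k)$.
\item If $v$ has degree $d\geq1$, then $\Ent(G)\geq\Ent(G-v)+\varphi(d,\nu-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) The class of $\bfX^n$ is the tuple of the classes of its subsequences on the components. Given their lengths, these subsequences are independent and uniform. The lengths have entropy $O(\ln n)$, and a component with $\nu'$ vertices receives $n\nu'/\nu$ entries on average. Additivity follows, and a single vertex has $\Ent=0$.

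2) Consider a star with center $v$ and $s$ leaves, and let $U$ be the set of the other $r=\nu-1-s$ symbols. The entries in $U$ cut $\bfx$ into possibly empty \emph{gaps}. Suppose that a gap contains $i$ copies of $v$ and $j$ leaf entries. By Lemma~\ref{lem:proj}, the copies of $v$ move freely within the gap, while the leaf entries keep their order. Gaps of different stars occupy disjoint positions. Hence
\begin{equation}\label{eq:gaps}
\ln\big|[\bfx]\big|=\sum_{\text{stars}}\ \sum_{\text{gaps}}\ln\binom{i+j}{i}.
\end{equation}
In an infinite uniform sequence, the gaps of one star are independent and occur at rate $r/\nu$. The variables $i$, $j$ and $i+j$ are geometric on $\{0,1,\ldots\}$ with means $1/r$, $s/r$ and $(s+1)/r$. Such a variable $N$ with mean $\mu$ has $\EE\ln N!=\sum_l\Pr(N\geq l)\ln l=g(\mu)$. By the law of large numbers and bounded convergence, the star contributes $n\Lambda(s,r)/\nu+o(n)$ to the mean of \eqref{eq:gaps}. Now apply \eqref{eq:loss}.

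3) Let $G'$ contain all edges that avoid $v$. The class for $G\cup G'$ is the pair of the classes for $G$ and $G'$, and either of these determines the class for $G\cap G'$. By submodularity of entropy,
\[
\Ent(G)+\Ent(G')\geq\Ent(G\cup G')+\Ent(G\cap G').
\]
Up to isolated vertices, $G'=K_{\nu-1}$, $G\cup G'=\Gamma(\nu-1,d)$ and $G\cap G'=G-v$.
\end{proof}

The next lemma collects the estimates that we need. They come from writing the series $\Lambda$ as an average of elementary functions.

\begin{lemma}\label{lem:analytic}
The following statements hold for positive integers.
\begin{enumerate}
\item For $d\leq k$, the quantity $J(d,k):=\psi(d)-\varphi(d,k)$ satisfies
\begin{equation}\label{eq:J}
0\leq J(d,k)\leq\frac d2\big(\alpha(d)-\alpha(k)\big)\leq\frac{k-d}{2(k+1)},
\end{equation}
and $J(d,k)>0$ if $d<k$. Moreover, $F$ is strictly increasing.
\item With $a':=\max\{a-1,1\}$,
\begin{equation}\label{eq:split}
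\Lambda(a+b,r)>\Lambda(a,r+b)+\Lambda(b,r+a').
\end{equation}
\item Let $\beta(r,m):=\psi(r)+(r-1)\alpha(m)$. For $d<r\leq m$,
\begin{equation}\label{eq:two}
\varphi(d,m+1)+\varphi(r-d,m)\geq\beta(r,m).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For $0<u<1$, let
\[
f(u):=\frac{u}{-\ln(1-u)}=\int_0^1(1-u)^z\,dz .
\]
This function decreases from $1$ to $0$ and satisfies $1-u<f(u)\leq1-u/2$. Frullani's integral reads $\ln i=\int_0^1\big(1-(1-u)^{i-1}\big)f(u)\frac{du}u$. Summing the geometric series, we obtain
\[
g(\mu)=\int_0^1\frac{\mu^2f(u)}{1+\mu u}\,du,\qquad g''(\mu)=\int_0^1\frac{2f(u)}{(1+\mu u)^3}\,du .
\]
Since $g(0)=0$, it follows that
\begin{equation}\label{eq:triple}
\Lambda(s,r)=\int_0^s\!\!\int_0^1\!\!\int_0^1\frac{2r^2f(u)}{(r+(x+y)u)^3}\,du\,dy\,dx .
\end{equation}
We evaluate this integral with two other functions in place of $f$. For $1-u$, the inner integral is $1/(r+x+y)$, and the total is $\psi(r+s)-\psi(r)$. For the indicator of $(0,z)$, put $\rho=r/z$. The inner integral is then $\frac1{\rho+x+y}+\frac{\rho}{(\rho+x+y)^2}$, and the total is
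\begin{align}
\kappa(s,\rho)&:=\psi(\rho+s)-\psi(\rho)+\rho\big(\alpha(\rho)-\alpha(\rho+s)\big)\label{eq:kappa1}\\
&\phantom{:}=\sum_{i=1}^s\alpha(\rho+i)+s\,\alpha(\rho+s).\label{eq:kappa2}
\end{align}
The function $\kappa$ is strictly increasing in $s$, being the integral of a positive function, and it is nonincreasing in $\rho$ by \eqref{eq:kappa2}. If $Z\in(0,1)$ is a random variable with $\Pr(Z>u)=f(u)$, then \eqref{eq:triple} becomes
\begin{equation}\label{eq:mixture}
\Lambda(s,r)=\EE\,\kappa(s,r/Z).
\end{equation}

1) Insert $1-u<f(u)\leq\frac12(1-u)+\frac12$ into \eqref{eq:triple} with $(s,r)=(k-d,d)$, and use \eqref{eq:kappa1} with $z=1$. This gives the first two inequalities of \eqref{eq:J}, with strictness on the left if $d<k$. The third holds because $\alpha(d)-\alpha(k)=\ln\big(1+\frac{k-d}{d(k+1)}\big)$. By \eqref{eq:mixture}, $\Lambda(m-r,r)$ is strictly decreasing in $r$. Together with $\varphi(1,m)\geq\psi(1)-\frac12>0$ and \eqref{eq:Fphi}, this shows that $F$ is strictly increasing.

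2) By \eqref{eq:kappa2}, the difference $\kappa(a+b,\rho)-\kappa(a,\rho+b)-\kappa(b,\rho+a')$ equals
\[
\sum_{i=1}^b\Big(\big[\alpha(\rho+i)-\alpha(\rho+i+a')\big]-\big[\alpha(\rho+b+a')-\alpha(\rho+b+a)\big]\Big).
\]
Every term is positive, because $\alpha$ is decreasing and strictly convex and $0\leq a-a'\leq a'$. Take $\rho=r/Z$. Then $(r+b)/Z\geq\rho+b$ and $(r+a')/Z\geq\rho+a'$, so \eqref{eq:split} follows from \eqref{eq:mixture} and the monotonicity of $\kappa$.

3) By \eqref{eq:J}, we have $\varphi(d,k)\geq\chi(d)+\frac d2\alpha(k)$, where $\chi(x):=\frac12(\psi(x)+\ln(x+1))$ is concave. The left side of \eqref{eq:two} is therefore at least
\[
\chi(1)+\chi(r-1)+\tfrac{r-1}2\alpha(m+1)+\tfrac12\alpha(m).
\]
It remains to show that
\[
\chi(1)+\chi(r-1)-\psi(r)\geq\tfrac{r-2}2\alpha(m)+\tfrac{r-1}2\big(\alpha(m)-\alpha(m+1)\big).
\]
The right side decreases in $m$, so we may take $m=r$. The difference of the two sides is then
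\[
\tfrac32\ln2+\tfrac{r-1}2\big(\alpha(r-1)+\alpha(r+1)\big)-\big(2r-\tfrac12\big)\alpha(r)\ \geq\ \tfrac32\ln2-\big(r+\tfrac12\big)\alpha(r),
\]
by convexity of $\alpha$. This is nonnegative, since $(x+\frac12)\alpha(x)=\sum_{i\geq0}\frac{(2x+1)^{-2i}}{2i+1}$ is decreasing and equals $\frac32\ln2$ at $x=1$.
\end{proof}

The bound of Lemma~\ref{lem:E}.3 becomes weaker as the number of vertices grows, so an induction on Theorem~\ref{thm:kk} alone does not close. We therefore prove a stronger bound for graphs that have more vertices than they need.

\begin{proof}[Proof of Theorem~\ref{thm:kk}]
By Lemma~\ref{lem:E}, we have $\Ent(\Gamma(m,r))=F(e)$, and we may assume that $G$ has no isolated vertices. It then has $\nu\geq m+1$ vertices. We prove two statements by induction on $e$.
\begin{enumerate}
\item[(A)] If $\nu=m+1$ and $G$ is not $\Gamma(m,r)$, then $\Ent(G)>F(e)$.
\item[(B)] If $\nu\geq m+2$, then $\Ent(G)\geq m\ln m+\beta(r,m)$.
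\end{enumerate}
Both are vacuous for $e=1$, so let $m\geq2$. Then $\beta(r,m)-\varphi(r,m)=J(r,m)+(r-1)\alpha(m)>0$. Hence (A) and (B) imply the theorem, and we may also use the theorem for graphs with fewer edges.

\emph{Proof of (A).} The complement of $G$ has $s=m-r$ edges, and they do not form a star. Let $v$ have the largest degree $a$ in the complement, so that $a\geq1$ and $b:=s-a\geq1$.

If $a=1$, the complement is a matching, and $\Ent(G)=(m+1)\ln(m+1)-s\Lambda(1,m-1)$ by Lemma~\ref{lem:E}.2. Applying \eqref{eq:split} repeatedly with $a=1$ gives $\Lambda(s,r)>s\Lambda(1,m-1)$, as required.

If $a\geq2$, then $v$ has degree $r+b$ in $G$, and $G-v$ has $\binom{m-1}2+(r+a-1)$ edges. By induction, $\Ent(G-v)\geq m\ln m-\Lambda(b,r+a-1)$. Lemma~\ref{lem:E}.3 and \eqref{eq:split} yield
\[
\Ent(G)\geq(m+1)\ln(m+1)-\Lambda(a,r+b)-\Lambda(b,r+a-1)>F(e).
\]

\emph{Proof of (B).} Suppose first that some component of $G$ is a single edge. Then $\Ent(G)\geq F(e-1)+\psi(1)$. For $r=1$ this is the claim. For $r\geq2$ the claim follows from $\psi(1)\geq\varphi(1,m+1)$ and \eqref{eq:two}.

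Otherwise, let $v$ have minimum degree $d$. Then $G-v$ has no isolated vertices. From $\nu d\leq2e\leq m(m+1)$ we get $d\leq m-1$. Lemma~\ref{lem:E}.3 and \eqref{eq:J} give
\begin{equation}\label{eq:step}
\Ent(G)\geq\Ent(G-v)+\psi(d)-J,\qquad J:=J(d,\nu-1)\leq\frac12\Big(1-\frac{d(d+1)}{2e}\Big).
\end{equation}
We distinguish four cases.

\emph{Case 1: $d<r$ and $\nu=m+2$.} By induction, $\Ent(G-v)\geq m\ln m+\varphi(r-d,m)$, and the claim follows from \eqref{eq:two}.

\emph{Case 2: $d<r$ and $\nu\geq m+3$.} Statement (B) gives $\Ent(G-v)\geq m\ln m+\beta(r-d,m)$. By concavity of $\psi$,
\[
\beta(r,m)-\beta(r-d,m)\leq\psi(d+1)-\psi(1)+d/m .
\]
So it suffices to show that $\psi(d+1)-\psi(d)+J+d/m\leq\psi(1)=1.386\ldots$ If $d\geq2$, then $\psi(d+1)-\psi(d)<0.34$, and \eqref{eq:step} gives $J+\frac dm\leq\frac12-\frac{d^2}{2m^2}+\frac dm\leq1$. If $d=1$, then $\psi(2)-\psi(1)<0.53$ and $J+\frac1m\leq\frac12+\frac1{m+1}\leq\frac56$.

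\emph{Case 3: $r\leq d=m-1$.} Here $(m+2)(m-1)\leq\nu d\leq m(m-1)+2r$ forces $r=m-1$. Theorem~\ref{thm:gamma} gives $\Ent(G)\geq\sum_u\ln(1+\deg u)\geq(m+2)\ln m$. It remains to check that $2\ln m\geq\beta(m-1,m)$, which is equivalent to $(m-1)^{m-1}\geq(m+1)^{m-2}$. For $m=2,3,4$, this reads $1\geq1$, $4\geq4$ and $27\geq25$. For $m\geq5$, we have $\beta(m-1,m)\leq\ln m+2-\frac2m\leq2\ln m$.

\emph{Case 4: $r\leq d\leq m-2$.} Put $j=m-1-d\geq1$. The graph $G-v$ has at least $m+1$ vertices and $\binom{m-1}2+(r+j)$ edges, where $r+j\leq m-1$. So (B) applies to it. Since $m\ln m-(m-1)\ln(m-1)=\psi(d+j)$, the difference $\Ent(G)-m\ln m-\beta(r,m)$ is at least
\[
\big[\psi(d)+\psi(r+j)-\psi(r)-\psi(d+j)\big]+j\alpha(m-1)+(r-1)\big(\alpha(m-1)-\alpha(m)\big)-J .
\]
The square bracket is at least $j(d-r)/m^2$, because $-\psi''(x)=\frac1{x(x+1)}\geq\frac1{m^2}$ for $0<x\leq m-1$. Moreover, $\alpha(m-1)\geq\frac1m+\frac1{2m^2}$ and $\alpha(m-1)-\alpha(m)\geq\frac1{m^2}$. As $2e-d(d+1)=2r+j(2m-1-j)$, the bound \eqref{eq:step} gives
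\[
J\leq\frac{r+j(m-1)}{2e}=\frac jm+\frac{r(m-2j)}{2em}.
\]
After multiplying by $m^2$, it therefore suffices to show that
\[
j(d-r)+\frac j2+r-1\ \geq\ r\,\frac{m(m-2j)}{2e}.
\]
The right side is less than $r$. The left side is at least $r$, unless $j=1$ and $d=r$. In that case $r=m-2$ and $2e=m^2+m-4$, and the inequality reduces to $5m^2-21m+20\geq0$. This holds since $m\geq3$.
\end{proof}

To pass from graphs to profiles, we use the Kruskal--Katona theorem \cite{kruskal,katona}. It implies that a graph with $\binom m2+r$ edges, where $1\leq r\leq m$, has at most $\binom mc+\binom r{c-1}$ cliques of size $c$. The graph $\Gamma(m,r)$ has exactly this many. For the rest of the paper, let
\begin{equation}\label{eq:mr}
e=\binom m2+r,\quad 1\leq r\leq m,\quad\text{be the least integer such that}\quad t\leq\binom mc+\binom r{c-1}.
\end{equation}
Note that $m+1\leq q$. Every profile of size $t$ covers at least $e$ pairs. Consequently, any $t$ cliques of size $c$ in a copy of $\Gamma(m,r)$ form a profile whose pairs graph is that copy. Since $F$ is strictly increasing, Theorem~\ref{thm:kk} and Proposition~\ref{prop:threshold} solve Problem~\ref{prob:worst}.

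\begin{corollary}\label{cor:worst}
For the uniform source, the smallest identification rate of a $c$-coloring profile of size $t$ is $F(e)/q$. It is attained exactly by the profiles whose pairs graph is $\Gamma(m,r)$ up to isolated vertices.
\end{corollary}

\section{Codes for Any $t$ Channels}\label{sec:codes}
We now turn to Problem~\ref{prob:codes}. Let $\mathcal G$ be the set of pairs graphs of all $c$-coloring profiles of size $t$. Suppose that the sequences in a set $\mathcal W\subseteq\alphabet_q^n$ have equal composition, and that $|[\bfx]_G\cap\mathcal W|\leq S$ for all $\bfx\in\mathcal W$ and $G\in\mathcal G$. Choosing codewords greedily gives
\begin{equation}\label{eq:greedy}
M_n(q,c,t)\geq\frac{|\mathcal W|}{|\mathcal G|\,S}.
\end{equation}
Appending a fixed symbol to all codewords shows that $M_n$ is nondecreasing in $n$. For lower bounds we may thus assume that $q$ divides $n$. We write $\mathcal B_n$ for the set of sequences in which each symbol occurs $n/q$ times, and note that $|\mathcal B_n|\geq q^n/(n+1)^q$.

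\begin{theorem}\label{thm:codes}
There is an absolute constant $A$ such that, for all $q$, $c$ and $t$, and with $e$, $m$ and $r$ as in \eqref{eq:mr},
\[
F(e)\ \leq\ q\,\capacity(q,c,t)\ \leq\ F(e)+\min\Big\{\frac{m-r}{2(m+1)},\ \frac{A(\ln m)^{5/2}}{\sqrt m}\Big\}.
\]
\end{theorem}
\begin{proof}
Fix $\delta>0$, and let $\mathcal W$ consist of the sequences in $\mathcal B_n$ that lie in the set $\typ_n$ of Lemma~\ref{lem:typical} for every $G\in\mathcal G$. Then $|\mathcal W|\geq|\mathcal B_n|/2$ for large $n$. By Corollary~\ref{cor:worst}, we may take $S=q^n\exp(-n(F(e)/q-\delta))$ in \eqref{eq:greedy}. This proves the lower bound.

For the first upper bound, consider the codewords of one composition, and let $n_B$ denote the number of their entries that lie in a set $B$. Take a copy of $\Gamma(m,r)$ with clique $K$ and with additional vertex $v$ joined to $U\subseteq K$. The output of a corresponding profile is determined by $\bfy_K(\bfx)$ and the positions of $v$ in $\bfy_{U\cup\{v\}}(\bfx)$. So the number of these codewords is at most
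\[
m^{n_K}\binom{n_U+n_v}{n_v}\leq m^{n_K}\Big(1+\frac1r\Big)^{n_U}(r+1)^{n_v}.
\]
The logarithm of the right side, averaged over all copies in $\alphabet_q$, is $\frac nq(m\ln m+\psi(r))$. There are at most $(n+1)^q$ compositions, so
\begin{equation}\label{eq:upper}
q\,\capacity(q,c,t)\leq m\ln m+\psi(r)=F(e)+J(r,m),
\end{equation}
and \eqref{eq:J} gives the first upper bound.

For the second, we may assume that $r<m$. Put $Q=m+1$ and $\Lambda=\Lambda(m-r,r)$, so that $\Lambda\leq\psi(m)\leq1+\ln Q$. Assign to each codeword $\bfx$ a set $B$ of its $Q$ least frequent symbols, together with the length $n'\leq Qn/q$ of $\bfy_B(\bfx)$. There are at most $2^q(n+1)$ choices of $(B,n')$, so we fix one. The corresponding sequences $\bfy_B(\bfx)$ are distinct, and they form a set $\mathcal D\subseteq B^{n'}$. For every copy $G$ of $\Gamma(m,r)$ on $B$, they lie in distinct classes. Hence $\sum_{\bfz\in\mathcal D}|[\bfz]_G|\leq Q^{n'}$.

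Let $L=\lceil2(Q/r)\ln Q\rceil$, and let $\Phi_G(\bfz)$ be the part of the sum \eqref{eq:gaps} that comes from gaps of length at most $L$. Let $\Phi(\bfz)$ be its average over all choices of the vertex $v$ and its neighborhood $U$. By convexity,
\begin{equation}\label{eq:packing}
\sum_{\bfz\in\mathcal D}\exp(\Phi(\bfz))\leq Q^{n'}.
\end{equation}
We show that $\Phi$ is concentrated for uniform $\bfz\in B^{n'}$. A gap of length $N$ contributes at most $N$ to \eqref{eq:gaps}. As in the proof of Lemma~\ref{lem:E}.2, we thus have $\EE\Phi=\frac{n'}Q(\Lambda-\tau)+o(n')$, where
\[
0\leq\tau\leq r\Big(1-\frac rQ\Big)^{L}\Big(L+1+\frac Qr\Big)=O\Big(\frac{\ln m}m\Big).
\]
Now change one entry of $\bfz$ from $a$ to $b$. If $a,b\notin U$, then $\Phi_G$ changes only if $v\in\{a,b\}$, and then by at most $\ln L$. If $a$ or $b$ lies in $U$, then every affected term comes from a gap within distance $L$ of that entry, and a gap with $i$ copies of $v$ contributes at most $i\ln L$. The old and the new sequence together show at most $2L+2$ entries in this window. For each of them, the probability that it equals $v$ and that $U$ meets $\{a,b\}$ is at most $2r/(Qm)$. So $\Phi$ changes by at most
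\[
\Delta:=\frac{\ln L}Q\Big(2+\frac{4r(L+1)}m\Big)=O\Big(\frac{(\ln m)^2}m\Big).
\]
McDiarmid's inequality \cite{mcdiarmid} gives $\Pr(\Phi\leq\EE\Phi-w)\leq\exp(-2w^2/(n'\Delta^2))$ for $w>0$. Take $w=\eta n'/Q$ with $\eta=\Delta\sqrt{Q\Lambda/2}$. Then at most $Q^{n'}\exp(-n'\Lambda/Q)=\exp(n'F(e)/Q)$ sequences satisfy $\Phi\leq\EE\Phi-w$. By \eqref{eq:packing}, the number of other elements of $\mathcal D$ is at most $\exp\big(\frac{n'}Q(F(e)+\tau+\eta)+o(n')\big)$. Since $n'/Q\leq n/q$ and $\tau+\eta=O((\ln m)^{5/2}/\sqrt m)$ with an absolute constant, the second bound follows.
\end{proof}

The bounds coincide when $r=m$. With $k=m+1$, a comparison of \eqref{eq:Tmin} and \eqref{eq:mr} shows that this happens exactly when $\Tmin(k,c)\leq t\leq\binom kc$. In this range, the uniqueness part of Theorem~\ref{thm:kk} determines the size of an optimal code up to a constant factor.

\begin{theorem}\label{thm:exact}
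Let $2\leq c\leq k\leq q$. If $\Tmin(k,c)\leq t\leq\binom kc$, then
\[
\capacity(q,c,t)=\frac kq\ln k,
\]
whereas $\capacity(q,c,t)<\frac kq\ln k$ if $t<\Tmin(k,c)$. In the former range, $M_n(q,c,t)=q^n$ if $k=q$, and
\[
M_n(q,c,t)=\Theta\big(k^{kn/q}\,n^{-(k-1)/2}\big)\quad\text{as } n\to\infty
\]
if $k<q$. The implied constants depend only on $q$.
\end{theorem}
\begin{proof}
The value of the capacity follows from Theorem~\ref{thm:codes}. If $t<\Tmin(k,c)$, then $e<\binom k2$, so $m\ln m+\psi(r)<k\ln k$ and \eqref{eq:upper} applies. If $k=q$ and $t\geq\Tmin(q,c)$, all pairs are covered. Assume now that $k<q$ and $\Tmin(k,c)\leq t\leq\binom kc$.

Let $N=(kn/q)!/((n/q)!)^k$, which has the claimed order by Stirling's formula. If $G\in\mathcal G$ is a copy of $K_k$, then every class in $\mathcal B_n$ has size exactly $|\mathcal B_n|/N$. By Corollary~\ref{cor:worst}, there is $\delta>0$ such that $h(G,p)\geq\frac kq\ln k+2\delta$ for all other $G\in\mathcal G$. Define $\mathcal W$ as in the previous proof, with this $\delta$. For these other graphs, $|[\bfx]_G\cap\mathcal W|$ is exponentially smaller than $|\mathcal B_n|/N$. Hence \eqref{eq:greedy} gives $M_n\geq N/(2|\mathcal G|)$ for large $n$.

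For the upper bound, fix a composition, and let $B$ be a set of its $k$ least frequent symbols. They occur $\sigma=\sigma_0-j$ times in total, where $\sigma_0=\lfloor kn/q\rfloor$ and $j\geq0$. Since $B$ contains $t$ distinct colorings, $\bfy_B$ is injective on the code. The number of codewords of this composition is thus at most the largest multinomial coefficient of $\sigma$ with $k$ parts, which is
\[
O\big(k^\sigma(\sigma+1)^{-(k-1)/2}\big)=O\big(k^{\sigma_0}(\sigma_0+1)^{-(k-1)/2}\cdot k^{-j}(j+1)^{k}\big).
\]
The average count outside $B$ exceeds the average count inside $B$ by $O(j+1)$. The largest and the smallest count differ by at most $q$ times this amount. So all counts are $n/q+O(j+1)$, and only $O((j+1)^q)$ compositions have a given $j$. The bound follows since $\sum_jk^{-j}(j+1)^{k+q}$ converges.
\end{proof}

For all remaining values of $t$, it pays to make repeated symbols slightly less likely than in a uniform sequence.

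\begin{proposition}\label{prop:strict}
If $r<m$ in \eqref{eq:mr}, then $q\,\capacity(q,c,t)>F(e)$.
\end{proposition}
\begin{proof}
For small $|\varepsilon|$, consider the stationary Markov chain on $\alphabet_q$ that moves from $a$ to $b$ with probability $(1-\varepsilon)/q+\varepsilon\mathbf 1_{a=b}$. Its entropy rate is $\ln q-O(\varepsilon^2)$. By symmetry, its subsequence on a set $B$ of $Q=m+1$ symbols is the chain of the same form on $B$. Fix a copy $G$ of $\Gamma(m,r)$ on $B$, and let $\lambda(\varepsilon)$ be the mean of \eqref{eq:gaps} per entry of this subsequence. Then $F(e)=Q\ln Q-Q\lambda(0)$.

Summing over the possible contents of a gap expresses $\lambda$ as a series of polynomials in $\varepsilon$. It converges geometrically in the gap length for small complex $\varepsilon$, so $\lambda$ is analytic at $0$. For $\varepsilon>0$, the chain arises from a uniform sequence by repeating each entry a geometric number of times, with mean $1/(1-\varepsilon)$. To first order, a gap with counts $(i,j)$ gains a copy of $v$ with probability $i\varepsilon$ and a leaf entry with probability $j\varepsilon$, while the rate of nonempty gaps is multiplied by $1-\varepsilon$. Hence
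\[
\lambda'(0)=\frac rQ\,\EE\Big[i\ln\frac{i+j+1}{i+1}+j\ln\frac{i+j+1}{j+1}-\ln\binom{i+j}i\Big]=\frac rQ\,\EE\ln\frac{\omega_{i+j}}{\omega_i\,\omega_j},
\]
where $\omega_i=(i+1)^i/i!$. We have $\omega_0=1$, and $\omega_i/\omega_{i-1}=(1+1/i)^i$ is strictly increasing. So $\omega_{i+j}\geq\omega_i\omega_j$, with strict inequality if $i,j\geq1$. Such gaps have positive probability because $r<m$. Thus $\lambda'(0)>0$.

Take $\varepsilon<0$, and put $\zeta=\frac Qq(\lambda(0)-\lambda(\varepsilon))$, which is positive and of order $|\varepsilon|$. In $\alphabet_q^n$ we have
\[
\big|[\bfx]_G\big|=\frac{n!}{n_B!\prod_{a\notin B}n_a!}\,\big|[\bfy_B(\bfx)]_G\big| .
\]
By the ergodic theorem, the chain has at least $q^n\exp(-O(\varepsilon^2)n)$ typical sequences, and they satisfy $|[\bfx]_G|\leq q^n\exp(-n(F(e)/q+\zeta)+o(n))$ for all copies $G$. All other graphs in $\mathcal G$ have $h(G,p)\geq F(e)/q+2\delta$ for some $\delta>0$ that does not depend on $\varepsilon$. For small $|\varepsilon|$, intersecting with their sets $\typ_n$ removes only a vanishing fraction of these sequences. We keep the most frequent composition and apply \eqref{eq:greedy}. This gives $\capacity\geq F(e)/q+\min\{\zeta,\delta\}-O(\varepsilon^2)$, which exceeds $F(e)/q$ for small $|\varepsilon|$.
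\end{proof}

We close with two consequences of the definitions. First, every rate below $\capacity(q,c,t)$ is attained with encoding and decoding time linear in $n$. Indeed, we can concatenate words of one fixed code of constant composition, and then every output can be cut into blocks and decoded by table lookup. Second, suppose that up to $u<t/2$ of the $t$ outputs are replaced by arbitrary sequences. Two codewords can then be confused exactly when they agree under $t-2u$ colorings. So the results of this section apply with $t-2u$ in place of $t$.

\section{Conclusion}\label{sec:concl}
We studied noiseless coloring channels whose input is not adapted to the profile. For memoryless sources, the neighborhoods in the pairs graph determine the identification rate up to $\gamma$ nats. For the uniform source, the worst $t$ colorings are those with pairs graph $\Gamma(m,r)$, and their rate is $F(e)/q$. The same number is the zero-error capacity of $t$ arbitrary channels if and only if $\Tmin(k,c)\leq t\leq\binom kc$ for some $k$, and it is always within $1/(2q)$ of that capacity. The exact capacity outside these ranges remains open, already for $q=3$ and $c=t=2$. It would also be interesting to find the worst profile for a nonuniform source and to allow labels that fail at random.

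\end{document}
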